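# Second-order models with one datapoint reach the edge of stability across learning rates only with stretched-exponential tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained from a single initialization sharpen to the edge of stability $2/\eta$ for many different learning rates $\eta$. Agarwala, Pedregosa and Pennington proved that a model quadratic in two parameters, with one datapoint, converges near the edge for some open set of initializations and some interval of learning rates. We ask how large the set and the interval can be.

The interval can be arbitrarily wide. In their model, with eigenvalues $\{1,-\epsilon\}$, the best ratio $R$ of its endpoints is of order $1/\epsilon$. With infinitely many parameters, one initialization serves all but countably many small learning rates.

The set, however, must then be extremely thin. Suppose the curvature stays below $K/\eta$. In every second-order model with one datapoint, a ratio $R$ forces the initialization to lie within relative distance $\exp(-R^{\beta_K-o(1)})$ of a fixed hyperplane, where
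$$\beta_K=\frac{a}{(1+a)\log(1+a)},\qquad 1+a=\tfrac32K^{1/3}.$$
A matching construction shows that this exponent is optimal for all $K$ in an interval $(64/27,K_0]$.

## 1 Introduction

Much of the recent theory of large learning rates starts from one experiment. A network is trained by gradient descent (GD) from a fixed initialization with several learning rates. In each run the largest curvature rises, which is called *progressive sharpening*, and then settles near $2/\eta$, the *edge of stability* (EOS) (Cohen et al., 2021). Zhu et al. (2023) use the term *sharpness adaptivity* for the fact that one initialization serves all these learning rates.

Agarwala et al. (2022) proposed second-order regression models as a minimal setting for these effects. Their Theorem 2.1 gives a set of initializations and an interval of learning rates with EOS behavior, but does not quantify either. In their illustration, the initialization is rescaled with the learning rate.

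Other rigorous results leave the same question open. Zhu et al. (2023) prove adaptivity for a degree-four scalar network, on an interval whose endpoints have ratio close to $1$. Zhang and Karbasi (2024) follow a one-sample diagonal network through a sustained oscillation, for learning rates within a factor $1.13$. The theorems of MacDonald et al. (2025), MacDonald and Vidal (2026) and Gan (2026) start near a manifold of minima. Liu et al. (2025) prove sharpening from a set that depends on $\eta$. For Lipschitz losses, Ahn et al. (2023) can start far above the edge, but there the curvature descends to $2/\eta$. We know of no earlier result that gives sharpening to the edge over an unbounded ratio of learning rates, or that bounds the tuning this requires.

We do both for second-order models with one datapoint. We first find the optimal range of learning rates in the two-parameter model, up to a constant factor. We then construct a model which adapts to almost every small learning rate. Our main result is a lower bound on the tuning of the initialization, valid in every dimension and for every spectrum. For small overshoot, the construction attains its exponent.

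## 2 Basic quartic loss function

### 2.1 Model definition

The residual $z:\mathbb R^P\to\mathbb R$ is a polynomial of degree two with Hessian $Q$, and the loss is $z^2/2$. The GD iteration and the curvature are
$$\theta_{t+1}=\theta_t-\eta z_t\nabla z(\theta_t),\qquad \lambda_t=\|\nabla z(\theta_t)\|^2,$$
where $z_t=z(\theta_t)$. As in Agarwala et al. (2022), $\lambda_t$ is the neural tangent kernel. At a zero of $z$ it equals the top eigenvalue of the loss Hessian.

**Definition.** Let $K\ge2$ and $0<\delta\le1$. An interval $[\eta_1,\eta_2]$ is a *$(K,\delta)$-window* for $\theta_0$ if, for all but countably many $\eta$ in it, GD from $\theta_0$ converges to a zero of $z$ and
$$\sup_{t\ge0}\eta\lambda_t\le K,\qquad 2-\delta\le\eta\lambda_\infty\le2 .$$
Its *width* is $R=\eta_2/\eta_1>1$, and we call $K$ the *overshoot*.

The countable exception allows for trajectories that land exactly on an unstable minimum. By continuity, the overshoot bound holds for every $\eta$ in the window. Since $\eta_2\lambda_0\le K$, runs near $\eta_1$ sharpen by a factor of order at least $R/K$.

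### 2.2 Gradient descent

Assume $z_0\ne0$. Let $\omega_i$ be the eigenvalues of $Q$, with orthonormal eigenvectors $e_i$. Define
$$\rho_t=\frac{z_t}{z_0},\qquad u_i=-\eta z_0\omega_i,\qquad m_t=\frac\eta2\sum_i\langle\nabla z(\theta_t),e_i\rangle^2\,\delta_{u_i}.$$
The measure $m_t$ has total mass $X_t=\eta\lambda_t/2$, so the edge is at $X=1$. Up to scaling, its moments are the variables $T(k)$ of Agarwala et al. (2022). Because $z$ is quadratic, GD is exactly
$$m_{t+1}=(1+\rho_tu)^2m_t,\qquad \rho_t-\rho_{t+1}=\int\rho_t(2+\rho_tu)\,dm_t. \tag{1}$$
The second equation telescopes: any set of modes with $u\neq0$ contributes
$$\int\frac{dm_t-dm_0}{u} \tag{2}$$
to $1-\rho_t$, the integral being over that set.

Each $z_t$ is a polynomial in $\eta$ that equals $z_0$ at $\eta=0$. So only countably many $\eta$ make some $z_t$ vanish. We call all other learning rates *regular*.

#### 2.2.1 Reduction to a cubic map

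Suppose that all the mass sits at one point $u=a>0$ and is initially negligible. Then $\rho=1-X/a$, and (1) becomes
$$X\mapsto f_a(X)=X(1+a-X)^2 .$$
This map was studied by Chen and Bruna (2023) and Chen et al. (2023). Its fixed point $X=a$ is stable for $a<1$ and unstable for $a>1$. On $[0,1+a]$, the function $2f_a$ is largest at $X=(1+a)/3$, where it equals
$$\Gamma(a)=\tfrac8{27}(1+a)^3 .$$
The map preserves $(0,1+a)$ when $a<a^*=\frac{3\sqrt3}2-1$. We write $a_K=\Gamma^{-1}(K)$, and note that $a_K>1$ exactly when $K>64/27$.

In this picture, EOS behavior needs $a>1$ and overshoot $K$ allows $a\le a_K$. Since $u$ is proportional to $\eta$, one might expect windows to have bounded width. There are two ways around this. The residual can decay before the mode has grown, or different learning rates can excite different modes.

#### 2.2.2 Wide windows with two parameters

The model of Agarwala et al. (2022),
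$$z=\tfrac12(x^2-\epsilon y^2),$$
can use the first route. Put $U=\eta x^2/2$ and $B=\eta\epsilon y^2/2$. While $U$ is small, $U$ is multiplied by about $(1+B)^2$ per step and $B$ by about $(1-\epsilon B)^2$. This nearly conserves $\epsilon\log U-G(B)$, where
$$G(B)=\int_B^\infty\frac{\log(1+s)}{s^2}\,ds$$
is a decreasing bijection of $(0,\infty)$. Since $G(B_0)\to0$ as $\eta$ grows, the value of $B$ at which $U$ becomes significant is almost independent of $\eta$.

**Theorem 1.** *Let $\kappa=\epsilon\log(\epsilon y_0^2/x_0^2)$ and $a=G^{-1}(G(B_0)+\kappa)$. Suppose that $\eta$ is regular, $B_0\le1/(2\epsilon)$, $\kappa$ lies in a fixed compact subset of $(0,\infty)$, and $a$ lies in a fixed compact subset of $(0,1)\cup(1,a^*)$. For small $\epsilon$, GD converges to a zero of $z$. Uniformly as $\epsilon\to0$,*
$$\sup_t\eta\lambda_t\le\max\{2,\Gamma(a)\}+o(1),\qquad
\eta\lambda_\infty=\begin{cases}2a+o(1),&a<1,\\ 2-\Theta(\epsilon),&a>1.\end{cases}$$
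*For each $K>64/27$ and small $\epsilon$, an open set of initializations shares a $(K,O(\epsilon))$-window of width at least $c_K/\epsilon$, with $c_K>0$. No initialization has a $(K,1)$-window wider than $8K/\epsilon$.*

The proof is in Appendix B. It does not assume that the two-cycle of $f_a$ is stable. The open set it produces has $x_0=e^{-\Theta(R)}$, and the next section asks how much of this tuning is necessary.

## 3 Models with many eigenvalues

### 3.1 One initialization for all small learning rates

For the second route, consider
$$z=\frac12\sum_{k=1}^Pk\theta_k^2-3,\qquad \tfrac12e^{-k^\beta}\le\theta_{0,k}\le2e^{-k^\beta}, \tag{3}$$
with $\frac12\le\beta<1$. We allow $P=\infty$, in which case every iterate is a rapidly decreasing sequence. The initial curvature is bounded uniformly in $P$.

Mode $k$ needs about $k^\beta/\log(1+u_k)$ steps to grow. The first mode to arrive therefore minimizes $u^\beta/\log(1+u)$, whatever the learning rate. The minimizer is the solution $a$ of $\varphi(a)=\beta$, where
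$$\varphi(a)=\frac{a}{(1+a)\log(1+a)} .$$
With $s=\log(1+a)$ we have $\varphi=(1-e^{-s})/s$. So $\varphi$ decreases from $1$ to $0$ with nonzero derivative. The selected mode is unstable exactly when $\beta$ is below
$$\beta_c=\varphi(1)=1/\log4\approx0.721 .$$

**Theorem 2.** *There is $\beta_0\in(\frac12,\beta_c)$ with the following property. Fix $\beta\in[\beta_0,1)$ with $\beta\ne\beta_c$, and let $a=\varphi^{-1}(\beta)$. For every sufficiently small regular $\eta$, every $P\in[2/\eta,\infty]$ and every initialization in (3), GD converges to a zero of $z$. Uniformly as $\eta\to0$,*
$$\sup_t\eta\lambda_t\le\Gamma(a)+o(1),\qquad
\eta\lambda_\infty=\begin{cases}2a+o(1),&\beta>\beta_c,\\ 2-\Theta(\eta^\beta),&\beta<\beta_c.\end{cases}$$

The proof is in Appendix C. For $P=\infty$ and $\beta_0\le\beta<\beta_c$, one initialization has windows of every width, and the relative distance to the edge vanishes with $\eta$.

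### 3.2 Lower bound for the general model

Now let $z$ be any polynomial of degree two on any $\mathbb R^P$. Choose a unit eigenvector $e$ of $Q$ whose eigenvalue has modulus $\|Q\|$, and set
$$\Pi=\{\theta:\langle\nabla z(\theta),e\rangle=0\},\qquad \ell(\theta)=\sqrt{|z(\theta)|/\|Q\|}.$$
The hyperplane $\Pi$ depends only on the model. The length $\ell$ is the distance over which the quadratic term can change the residual by its own size. Distances measured in units of $\ell$ are unchanged by rescaling $z$ or $\theta$.

The argument of Section 3.1 can be reversed. Suppose the initial weights decay more slowly than $e^{-|\omega|^\beta}$, for some $\beta<\varphi(a_K)$. Then, at a suitable learning rate, the first modes to arrive are too large for overshoot $K$. In Appendix D we make this precise for arbitrary spectra, including indefinite ones. Write $\beta_K=\varphi(a_K)$.

**Theorem 3.** *Let $K>64/27$.*

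*(a) For every $\beta\in(0,\beta_K)$ there is $R_0$, depending only on $K$ and $\beta$, such that the following holds in every second-order model with one datapoint. If $\theta_0$ has a $(K,1)$-window of width $R\ge R_0$, then*
$$\operatorname{dist}(\theta_0,\Pi)\le e^{-R^\beta}\,\ell(\theta_0). \tag{4}$$

*(b) Suppose only that $\sup_t\eta\lambda_t\le K$ at the rates $\eta=\eta_1,2\eta_1,\dots,2^j\eta_1$, and that $\sup_t\eta\lambda_t\ge1$ at $\eta=\eta_1$. Then (4) holds with $R=2^j$ and $\beta=1/(17\log_2K)$, provided $R\ge R_0(K)$.*

Part (b) shows that the obstruction does not come from rare learning rates. It already appears in an ordinary sweep over powers of two.

### 3.3 The optimal exponent

Consider all second-order models with one datapoint, and all open balls whose points share a $(K,\delta)$-window of width $R$. Let $\varrho_{K,\delta}(R)$ be the supremum of their radii, in units of $\ell$ at the center. Put $K_0=\Gamma(\varphi^{-1}(\beta_0))>64/27$.

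**Corollary 4.** *For every $K>64/27$ and $\delta\in(0,1]$, as $R\to\infty$,*
$$\exp\big(-R^{\max(\beta_K,\beta_0)+o(1)}\big)\le\varrho_{K,\delta}(R)\le\exp\big(-R^{\beta_K-o(1)}\big).$$
*In particular, for $64/27<K\le K_0$,*
$$\lim_{R\to\infty}\frac{\log\log(1/\varrho_{K,\delta}(R))}{\log R}=\beta_K .$$

## 4 Connection to network models

With one training example and a scalar output, Theorem 3 applies to two-layer linear networks, to depth-two diagonal networks, and to the second-order Taylor expansion of any smooth network. It also bounds the success probability of random initialization. If $\langle\theta_0,e\rangle$ is Gaussian with variance $s^2$, the probability that $\ell(\theta_0)\le L$ and $\theta_0$ has a $(K,1)$-window of width $R\ge R_0$ is at most $(L/s)e^{-R^\beta}$.

Model (3) is a diagonal network with input $(1,2,\dots,P)$. Competition between coordinates with small initial values is familiar in such networks (Pesme and Flammarion, 2023), and Even et al. (2023) showed that large steps change which coordinates are favored. In (3), the favored coordinates have index of order $1/\eta$. The runs therefore do not follow a common gradient flow path up to the edge, unlike those of Cohen et al. (2021).

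## 5 Discussion

### 5.1 Lessons learned from wide windows

A second-order model with one datapoint can reproduce sharpness adaptivity over any range of learning rates, but not robustly. Adding parameters lowers the number of tuned digits from order $R$ in our two-parameter example to $O(R^{\beta_0})$. With overshoot $K$, no spectrum lowers it below $R^{\beta_K-o(1)}$. So adaptivity from generic initializations needs more datapoints, higher-order terms or a different loss.

Theorem 2 also shows that a final curvature proportional to $1/\eta$ is not by itself evidence of instability. For $\beta=3/4$ and small $\eta$, the curvature ends near $1.67/\eta$ without ever reaching $2/\eta$.

### 5.2 Future work

Our $K_0$ is not explicit, and for $K>K_0$ the exponents in Corollary 4 do not match. The difficulty is that a long, large oscillation can amplify modes far above the selected one. Our lower bounds also assume a bounded overshoot, and we do not know whether convergence alone suffices. Finally, the proof uses a single eigenbasis of $Q$. It leaves open how many datapoints a second-order model needs for robust adaptivity.

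## A Basic estimates

### A.1 Sharpening needs a large eigenvalue

**Lemma A.1.** *Suppose $\eta_2\lambda_0\le K$, $\eta_2/\eta_1\ge8K$, and $\sup_t\eta\lambda_t\ge1$ for some $\eta\le2\eta_1$. Then $\eta_1|z_0|\|Q\|>1/16$.*

*Proof.* At this $\eta$ we have $X_0\le1/8$. In particular $z_0\neq0$, since otherwise GD would not move. If the conclusion fails, then $|u|\le1/8$ for all modes. Whenever $0\le\rho_t\le1$ and $X_t\le1/4$, equation (1) gives $0\le\rho_{t+1}\le\rho_t$ and
$$X_{t+1}-X_t=\int u\rho_t(2+\rho_tu)\,dm_t\le\tfrac18(\rho_t-\rho_{t+1}).$$
By induction, $X_t\le X_0+(1-\rho_t)/8\le1/4$ for all $t$. This contradicts $\sup_tX_t\ge1/2$. ∎

### A.2 Dynamics near a single eigenvalue

Let $\bar u$ be the mean of $u$ under $m/X$. Let $v$ and $\gamma$ be the second and third central moments of $u/\bar u$. Define
$$w=\rho\bar u,\quad q=1+w,\quad A=X+w,\quad S=\frac{w^2}q,\quad Y=X-\frac1q,$$
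so that $A-1=S+Y$.

Here $A$ is the current parameter of the cubic map, and $Y=0$ is its curve of two-cycles. Thus $Y$ is a closed-form analogue of the variable $y$ of Agarwala et al. (2022). The strategy of following this curve is theirs, and appears also in Zhu et al. (2023), Song and Yun (2023) and Gan (2026).

With primes denoting the next step, (1) gives
$$X'=\hat X+vXw^2,\qquad w'=\hat w(1+\chi),\qquad\chi=\frac{2vwq+\gamma w^2}{q^2+vw^2}, \tag{5}$$
where $\hat X=Xq^2=f_A(X)$ and $\hat w=w(1-X(2+w))=A-\hat X$.

Put $\hat q=1+\hat w=q-X(q^2-1)$ and $\hat S=\hat w^2/\hat q$. From $S=q+1/q-2$ and $q\hat q-1=(q^2-1)(1-Xq)$ we obtain the exact identity
$$\hat S=S(1+kY),\qquad k=\frac{Xq(1+q)^2}{\hat q}. \tag{6}$$

Given $C_0\ge1$, call $m$ *$\nu$-narrow* if $\bar u>0$, $\nu/C_0\le v\le C_0\nu$ and $|\gamma|\le C_0\nu$.

**Lemma A.2.** *For each $C_0\ge1$ and $\zeta>0$ there is $h_0\in(0,\frac1{20}]$ with the following property. Fix $c_0>0$ and a compact set $\mathcal A\subset(0,1)\cup(1,1+h_0]$. Suppose that at some time, relabelled $0$, we have $A_0\in\mathcal A$, $X_0\ge c_0$ and $w_0\ge-\frac12$. Suppose that $m_t$ is $\nu$-narrow for $0\le t<T$, where $T\le\infty$. Then, uniformly as $\nu\to0$:*

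1. *For $t\le T$,*
$$\min(A_0,1)-o(1)\le A_t\le A_0+o(1),\quad w_t\ge-\tfrac12,\quad X_t\ge\min(c_0,A_0/8).$$
*For $1\le t\le T$, also $2X_t\le\Gamma(A_0)+o(1)$.*
2. *$\sum_{t<T}|w_t|^{1/2}\le\zeta/\nu$.*
3. *If $T=\infty$ and no $w_t$ vanishes, then $X_t$ converges. The limit is $A_0+O(\nu)$ if $A_0<1$, and $1-\Theta(\nu)$ if $A_0>1$.*

*Proof.* All statements below concern times up to $T$.

**Trapping.** Suppose $A\in[A_0/2,1.1]$ and $w\ge-\frac12$. Then $\hat X\le\Gamma(A)/2$, so
$$\hat q\ge1+A-\Gamma(A)/2\ge0.7.$$
Since $\chi=O(\nu|w|)$, it follows that $w'\ge-\frac12$. Moreover $X'\ge X$ if $w\ge0$, and $X'\ge A/4$ if $w<0$.

So item 1 follows once the bounds on $A_t$ are proved. As long as $A_t\in[A_0/2,1.1]$, the coefficient $k$ lies between positive constants, and
$$A'-A=O(\nu S),\qquad S'=S(1+kY+O(\nu)). \tag{7}$$

**The case $A_0<1$.** While $A\le(1+A_0)/2$, we have $Y\le-(1-A_0)/2$. By (7), $S$ decays geometrically, so $A$ moves by $O(\nu)$ in total. All three items follow.

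**The case $A_0=1+h$.** We take $h_0=d/4$, where $d$ is a small constant depending only on $C_0$ and $\zeta$. While $S>d$ and $A\le1+d/2$, we have $Y\le-d/2$. By (7), there is a time $t_1=O(1)$ at which $S\le d$ and $A=1+h+O(\nu)$. Hence $|Y_{t_1}|\le d$.

In the box $S\le3d$, $|Y|\le d$, we have $w=O(\sqrt d)$ and $X=1+O(\sqrt d)$. With constants depending only on $C_0$, this gives
$$k=4+O(\sqrt d),\qquad \hat w=-w(1+O(\sqrt d)),\qquad\chi=2vw(1+O(\sqrt d)).$$
Therefore
$$A'-A=vXw^2+\hat w\chi=-vS(1+O(\sqrt d)),\qquad S'-\hat S=O(\nu S\sqrt d).$$
Let $c_1=1/(20C_0)$. For small $d$ we conclude that $k\in[3,5]$, $kS\le1$, and
$$Y'=(1-kS)Y-kS\,y\quad\text{for some }y\in[2c_1\nu,C_0\nu], \tag{8}$$
$$|S'-S(1+kY)|\le c_1\nu S,\qquad 0\le A-A'\le2C_0\nu S. \tag{9}$$
By (8), the bound $|Y|\le d$ persists. Since $A$ does not increase, $S=A-1-Y\le3d$ persists too.

Let $t_2$ be the first time from $t_1$ on with $Y\le-c_1\nu$. Before $t_2$, the quantity $Y+2c_1\nu$ exceeds $c_1\nu$, and by (8) each step multiplies it by at most $1-3S$. Hence
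$$\sum_{t_1\le t<t_2}S_t=O(\log(1/\nu)),$$
and $A=1+h+o(1)$ on this stretch.

On the same stretch, $S\le h/2$ implies $Y\ge h/3$ and so $S'\ge(1+h/2)S$. Also $S'\ge S/2$ always. Thus a nonzero $S$ grows geometrically until it passes $h/2$, and then stays above $h/4$ until $t_2$. It follows that
$$\sum_{t_1\le t<t_2}S_t^{1/4}=O(\log(1/\nu)),$$
and that $t_2<\infty$ under the hypotheses of item 3.

From $t_2$ on, (8) keeps $Y\le-c_1\nu$, and (9) gives $S'\le(1-2c_1\nu)S$. Therefore
$$\sum_{t\ge t_2}S_t^{1/4}\le\frac{2(3d)^{1/4}}{c_1\nu}.$$
Since $|w|^{1/2}\le2S^{1/4}$, item 2 holds for small $d$.

Finally, suppose $A_t\le1$. Then (9) gives $\sum_{t_1\le s<t}S_s\ge h/(3C_0\nu)$, and (8) gives
$$A_t-1\ge Y_t\ge-C_0\nu-de^{-h/(C_0\nu)}\ge-2C_0\nu .$$
This completes item 1. In the setting of item 3, $S_t\to0$ and $A_t$ converges. So $X_\infty=1+Y_\infty\in[1-2C_0\nu,\,1-c_1\nu]$. ∎

In both applications $\bar u_t$ is bounded below along the trajectory. Item 2 then gives $\sum_t|z_t|<\infty$. Since $\lambda_t$ is bounded, $\theta_t$ converges to a zero of $z$.

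## B Two-parameter model: proof of Theorem 1

With $r=-\eta z=B-U$, the dynamics are
$$U'=U(1+r)^2,\qquad B'=B(1-\epsilon r)^2,\qquad X=U+\epsilon B.$$
Let $a_-\in(0,1]$ be a fixed lower bound for $a$.

### B.1 Phase one

Let $t_0$ be the first time with $U\ge a_-/100$. Consider steps before $t_0$ for as long as $B\ge a/2$. On these steps $r\ge B/2$, so $B$ decreases and $U$ grows by a factor at least $(1+a/4)^2$. Since $U_0=B_0e^{-\kappa/\epsilon}$, there are $O(1/\epsilon)$ such steps, and $\sum U_t=O(1)$ over them.

Put $s=1/B$. Since $\epsilon r\le\frac12$,
$$s'-s\ge\epsilon,\qquad s'-s=2\epsilon+O(\epsilon U+\epsilon^2B).$$
In particular $\epsilon B_t\le1/(t+2)$. The function $s\mapsto G(1/s)$ has derivative $\log(1+B)$, and its second derivative has modulus at most $B$. Hence
$$G(B')-G(B)=2\epsilon\log(1+B)+O\big(\epsilon(U+\epsilon B)\log(1/\epsilon)\big).$$
Meanwhile $\epsilon\log U$ increases by $2\epsilon\log(1+B)+O(\epsilon U)$. Summing over steps,
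$$G(B_t)=G(a)+\epsilon\log U_t+O(\epsilon\log^2(1/\epsilon)).$$
For $t\le t_0$ we have $U_t\le\epsilon^{-2}$, so $B_t\ge a-o(1)$. The condition $B\ge a/2$ therefore never fails, and $B_{t_0}=a+o(1)$.

Since $B_{t_0-1}\le4B_{t_0}$ is bounded, also $B_{t_0-1}=a+o(1)$. Thus $U_{t_0}\le7a_-/100$ and $r_{t_0}>0$. Throughout this phase $\eta\lambda_t<2$.

### B.2 Phase two

We claim that from $t_0$ on, as long as $B\ge a_-/4$,
$$1+r_t\ge c,\qquad U_t\ge c',\qquad B_t\le a+o(1), \tag{10}$$
for constants $c,c'>0$. We argue by induction. Because $a$ is bounded away from $a^*$, we can choose $c\le1$ so that
$$U'\le\Gamma(B)/2\le1+B-2c.$$
Since $B'=B+O(\epsilon)$, the first bound persists. The second follows from $U'\ge\min(U,c^2B)$.

For the third, we use that GD decreases the gradient flow invariant $U^\epsilon B$, in the spirit of Kreisler et al. (2023). Its logarithm changes by
$$2\epsilon\log(1+r)+2\log(1-\epsilon r)\le2\epsilon(\log(1+r)-r)\le-c''\epsilon r^2. \tag{11}$$
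As $U^\epsilon=1+O(\epsilon)$, this gives $B_t\le B_{t_0}+O(\epsilon)$ and proves (10).

Under (10), the measure $m_t=U_t\delta_{r_0}+\epsilon B_t\delta_{-\epsilon r_0}$ is $\epsilon$-narrow for a fixed $C_0$. Also $w=r(1+O(\epsilon))$ and $A=B+O(\epsilon)$. Take $h_0$ from Lemma A.2 with $\zeta=1$, and let $t_1\ge t_0$ be the first time with $B\le1+h_0/2$.

This time is finite. Otherwise $U^\epsilon B$ is bounded below, so (11) forces $r_t\to0$. But then
$$|r_{t+1}/r_t|=|1-X_t(2+w_t)|=2B_t-1+O(\epsilon+|r_t|)$$
eventually exceeds $1$. This is impossible, since $r_t\neq0$ for regular $\eta$.

If $t_1=t_0$, then $A_{t_1}=a+o(1)$ and $w_{t_1}>0$. If $t_1>t_0$, then $A_{t_1}=1+h_0/2+O(\epsilon)$, and $U_{t_1}\le\Gamma(B_{t_1-1})/2$ gives $w_{t_1}\ge-\frac12$. In both cases Lemma A.2 applies from $t_1$. Its first item keeps $B\ge a_-/4$, so narrowness holds forever. The third item gives the limit, and (10) with $U'\le\Gamma(B)/2$ gives the overshoot bound.

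### B.3 Width of the window

Choose $1<a_1<a_2<\min(a_K,a^*)$ and put $\Delta=(G(a_1)-G(a_2))/2$. Take the open set
$$1<\epsilon y_0^2/2<2,\qquad G(a_2)<\kappa<G(a_2)+\Delta .$$
For $\eta\in[G^{-1}(\Delta),1/(4\epsilon)]$ we have $B_0\le1/(2\epsilon)$ and $a\in[a_1,a_2]$. This interval is the required window.

Conversely, $\|Q\|=1$ and $|z_0|\le\lambda_0/(2\epsilon)\le K/(2\epsilon\eta_2)$. If $R\ge8K$, Lemma A.1 gives $1/16<K/(2\epsilon R)$. In either case $R\le8K/\epsilon$. ∎

## C Many-eigenvalue model: proof of Theorem 2

Since $2\sum_kke^{-2\sqrt k}<2$, we have $z_0\in[-3,-1]$. Put $\tilde\eta=\eta|z_0|$ and $N=\tilde\eta^{-\beta}$, so that $u_k=\tilde\eta k$ and $\eta N\to0$. Then
$$m_t(\{u_k\})=\tfrac\eta2b_kk^2e^{2\Phi_t(u_k)},\qquad \Phi_t(u)=-Nu^\beta+\sum_{s<t}\log|1+\rho_su|,$$
with $b_k\in[\frac14,4]$. Call a set of modes *negligible* if $\Phi_t(u)\le-cNu^\beta$ on it, for a fixed $c>0$. Over such a set,
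$$\int(1+u^3)\,dm_t=O\Big(\eta\sum_kk^5e^{-2ck^\beta}\Big)=O(\eta)=o(1/N). \tag{12}$$

Assume $a\le1.05$. Let $g=a^\beta/\log(1+a)$ and $F(u)=g\log(1+u)-u^\beta$. The derivative of $\log(\log(1+u)/u^\beta)$ with respect to $\log u$ is $\varphi(u)-\beta$. So $F(u)/u^\beta$ increases to $0$ at $u=a$ and then decreases, and $F''(a)<0$.

### C.1 Phase one

Let $t_0$ be the first time with $\rho_t\le0.9$. Before it, $\rho_t$ decreases and every mode grows.

Fix a small $\xi>0$. For $t\le\min(t_0,(1-\xi)gN)$ we have $\Phi_t\le-\xi Nu^\beta$. By (1) and (12), $1-\rho_t=O(\eta N)$. Hence $t_0>(1-\xi)gN$.

At time $\lfloor(1-\xi)gN\rfloor$, the mode nearest $a$ has $\Phi=-(\xi a^\beta+o(1))N$. It then gains at least $\log(1+0.8a)$ per step until $t_0$. Before $t_0$ it has $\Phi<0$, because $z_t<0$ forces $k\theta_{t,k}^2<6$. So $t_0\le gN+O(\xi N)$. As $\xi$ is arbitrary,
$$t_0=(g+o(1))N,\qquad\sum_{s<t_0}(1-\rho_s)=o(N).$$
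Consequently $\Phi_{t_0}/N\to F$ in $C^2$ on compact subsets of $(0,\infty)$, and
$$\Phi_t(u)\le N\big(F(u)+o(1)u^\beta\big)\qquad(t\le t_0,\ u>0). \tag{13}$$

Modes outside any fixed neighborhood of $a$ are therefore negligible up to $t_0$. By (1) and (2),
$$X_t=(a+o(1))(1-\rho_t)+o(1)\qquad(t\le t_0).$$
Using this at $t_0-1$ and at $t_0$,
$$\frac a{10}-o(1)\le X_{t_0}\le(1+a)^2\frac a{10}+o(1)<\frac a2 .$$
Also $\bar u_{t_0}=a+o(1)$. Hence $A_{t_0}=a+o(1)$ and $w_{t_0}>0$.

### C.2 Phase two

Choose an interval $I=\min(a,1)\cdot[1-d_0,1+d_0]$ with $d_0\le\frac15$, and a constant $c_2>0$, such that
$$F''\le-c_2\ \text{ on }I,\qquad F\le-c_2u^\beta\ \text{ off the interior of }I.$$
This is possible for each $a\le1$. By continuity, one choice of $I$ and $c_2$ serves all $a\in[1,1+h_1]$, for some $h_1>0$.

We show by induction on $t\ge t_0$ that $\bar u_t\in I$ and that $m_t$ is $(1/N)$-narrow. The constants $C_0$ and $\zeta$ will depend only on $I$ and $c_2$. We then define $\beta_0=\varphi(1+\min(h_0,h_1)/2)$, with $h_0$ from Lemma A.2 for the choice made at $a=1$. For $\beta\ge\beta_0$ and $\beta\neq\beta_c$, the lemma applies from $t_0$.

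Assume the claim for $t_0\le s<t$. Lemma A.2 gives $-\frac12\le w_s\le1.1$, a constant lower bound on $X_t$, and $\sum_{t_0\le s<t}|w_s|^{1/2}\le\zeta N$. Since $\rho_s=w_s/\bar u_s$, we have $\rho_su\ge-\frac34$ on $I$. For small $\zeta$,
$$\sum_{t_0\le s<t}\big(|\rho_s|^\beta+\rho_s^2\big)\le\min(1,c_2/4)\,N .$$
Now $\log|1+x|\le|x|^\beta$ for $\beta\in[\frac12,1]$. Together with (13), this gives
$$\Phi_t(u)\le-\tfrac12c_2Nu^\beta\quad\text{off the interior of }I,$$
so those modes stay negligible. On $I$, step $s$ adds $-\rho_s^2/(1+\rho_su)^2\in[-16\rho_s^2,0]$ to $\Phi''$. Hence, for a constant $C_2$,
$$-C_2N\le\Phi_t''\le-\tfrac12c_2N\quad\text{on }I.$$

Since $X_t$ is bounded below, $\max_I\Phi_t\ge-O(\log N)$. At the endpoints of $I$, $\Phi_t\le-cN$. So the maximizer $u_*$ lies at least a constant distance from the endpoints.

Up to a common normalization and constant factors, the weights of $m_t$ on $I$ therefore lie between
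$$e^{-C_2N(u-u_*)^2}\quad\text{and}\quad e^{-c_2N(u-u_*)^2/2}.$$
The modes cover $I$ because $\tilde\eta P\ge2$, and their spacing is $\tilde\eta=o(N^{-1/2})$. Comparing sums with Gaussian integrals and using (12),
$$\frac1{X_t}\int|u-u_*|^j\,dm_t=O(N^{-j/2})+o(1/N),\qquad j=1,2,3 .$$
Each of the two intervals $u_*\pm[N^{-1/2},2N^{-1/2}]$ carries a fixed fraction of the mass, so the variance is also at least $c/N$. This closes the induction.

Lemma A.2 now applies with $T=\infty$ and $\nu=1/N=\Theta(\eta^\beta)$. Together with $X_t\le X_{t_0}<a/2$ for $t\le t_0$, it gives the theorem. ∎

## D Lower bound: proofs of Theorem 3 and Corollary 4

### D.1 Reduction to a tail bound

Rescaling $z$ or $\theta$, with the matching change of $\eta$, preserves $\eta\lambda_t$, $R$ and (4). So we may assume that $z_0=-1$ and that the largest learning rate is a large constant $\Lambda$, to be chosen in terms of $K$ and $\beta$. Then $u=\eta\omega$ and $\eta_1=\Lambda/R$. The measure
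$$\mu=\sum_i\langle\nabla z(\theta_0),e_i\rangle^2\delta_{\omega_i}$$
has mass $\lambda_0\le K/\Lambda<1$. Write $\bar\mu(\omega)=\mu[\omega,\infty)$ for $\omega>0$, and $\bar\mu(\omega)=\mu(-\infty,\omega]$ for $\omega<0$.

We will use a barrier $\psi(\omega)=c_\pm|\omega|^\beta$, with one positive constant for each sign. Call $\omega\ne0$ *heavy* if $\bar\mu(\omega)\ge e^{-2\psi(\omega)}$. Heavy points satisfy $\psi(\omega)\ge\frac12\log(\Lambda/K)$ and form a closed set.

If an interval $J\ni0$ has no heavy point, then $\mu(J\cap\{\psi\ge s\})\le2e^{-2s}$. Integrating over $s$,
$$\int_Je^{2(1-\sigma)\psi}\,d\mu\le2/\sigma\qquad(0<\sigma<1). \tag{14}$$

**Claim.** *For large $\Lambda$, no heavy point has $|\omega|\le1/\eta_1$.*

The claim implies the theorem. For large $R$, Lemma A.1 gives $\|Q\|>1/(16\eta_1)\ge1$. Hence, for the appropriate sign,
$$\frac{\operatorname{dist}(\theta_0,\Pi)^2}{\ell(\theta_0)^2}=\frac{\langle\nabla z(\theta_0),e\rangle^2}{\|Q\|}\le\bar\mu\Big(\pm\frac1{16\eta_1}\Big)\le e^{-cR^\beta}.$$
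Proving the claim with a slightly larger exponent than the one in (4) removes the constant $c$.

Below, asymptotic notation refers to $\Lambda\to\infty$ and is uniform over all models and all $R$.

### D.2 Proof of the claim for part (b)

Let $L=\log(1+3K)$ and $W=2(1+e^{5L})$. Take $\psi=|\omega|^\beta$ with $\beta=1/\log_2(2W)$. This exceeds $1/(17\log_2K)$, because $2W<K^{17}$.

Suppose the claim fails, and let $\omega_1$ be a heavy point of least modulus. Choose $\eta$ in the sweep with $\eta|\omega_1|\in[W,2W]$. Then $\eta=o(1)$. Put $T=\lfloor\eta^{-\beta}/(2L)\rfloor$. We show by induction that $|\rho_t-1|\le\frac12$ for $t\le T$.

For $|u|\le2K$ and $|\rho|\le\frac32$, we have $\log|1+\rho u|\le L|u|^\beta$. Up to time $t$, the weight of such a mode therefore grows by a factor at most $e^{\psi(\omega)}$. None of these points is heavy, so by (14) they have total mass $O(\eta)$. By (1), they change $\rho$ by $O(\eta T)=o(1)$. By (2), the remaining modes change $\rho$ by at most $(X_t+X_0)/(2K)\le\frac14+o(1)$. This closes the induction.

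Every mode at or beyond $\omega_1$ thus has $|1+\rho_tu|\ge W/2-1=e^{5L}$ for $t\le T$. Since $\psi(\omega_1)\le2\eta^{-\beta}$,
$$X_T\ge\tfrac\eta2e^{10LT-2\psi(\omega_1)}\ge c\,\eta\exp(\eta^{-\beta})\to\infty .$$
This contradicts $X_T\le K/2$. ∎

### D.3 Proof of the claim for part (a)

**The barrier.** Let $a=\varphi^{-1}(\beta)>a_K>1$. On $u>0$, the function $\log|1+u|/|u|^\beta$ has its unique maximum at $a$. On $u<0$ it has its unique maximum at $-b$, where $b>2$ solves
$$\frac b{(b-1)\log(b-1)}=\beta .$$
The left side is decreasing in $b$. We have $b>a+4$: using $\log(1+a)\ge2a/(a+2)$ and $a\ge1$,
$$\frac{\log(a+3)}{\log(a+1)}<1+\frac{a+2}{a(a+1)}\le\frac{(a+1)(a+4)}{a(a+3)},$$
which says that the left side at $a+4$ exceeds $\varphi(a)$.

Choose $c_\pm$ so that $\psi(u)=\log|1+u|$ at $u=a$ and at $u=-b$. Fix $\alpha\in(a_K,a)$. The ratio $\log|1+u|/\psi(u)$ stays below $1$, uniformly on compact subsets of $(-b,a)$. So there are $\sigma,\xi\in(0,\frac14)$ such that, whenever $|k-1|\le3\xi$,
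$$\log|1+ku|\le(1-\sigma)\psi(u)\quad\text{for }u\in[-\alpha-4,\alpha], \tag{15}$$
$$\log|1+ku|\ge(1-\sigma/2)\psi(u)\quad\text{for }u\in\{a,-b\}. \tag{16}$$

Suppose the claim fails. Let $\eta_*\ge\eta_1$ be the largest number for which $a/\eta_*$ or $-b/\eta_*$ is heavy, and call that point $\omega_1$. Then $\eta_*=o(1)$. Put $N=\eta_*^{-\beta}$ and $T=\lfloor(1+\sigma)N\rfloor$. We consider all $\eta\in[\eta_*,(1+\xi)\eta_*]$. These lie in the window, so $X_t\le K/2$ at all times.

Call $\omega$ *low* if $\eta_*\omega\in(-\alpha-4,\alpha)$, and *high* otherwise. No low point is heavy. Let $H_t$ be the $m_t$-mass of the high modes, and define
$$x_*=\frac{1+\alpha}3,\qquad\tau(\eta)=\min\{t:H_t\ge x_*\},\qquad E_t=\rho_t-1+\int_{\rm high}\frac{dm_t}u .$$

**One step of growth.** Suppose $H_t\le x_*$ and $E_t=o(1)$. Then $|\rho_t-1|\le H_t/\alpha+o(1)$, so $\rho_t\in[\frac14,2]$.

Let $p$ be the mass of the positive high modes, so that $\rho_t\ge1-p/\alpha-o(1)$. Positive high modes satisfy $1+\rho_tu\ge1+\alpha-p-o(1)$. Negative high modes satisfy
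$$|1+\rho_tu|\ge(\alpha+4)(1-p/\alpha)-1-o(1)\ge1+\alpha-2p-o(1),$$
because $p/\alpha\le\frac23$ and $4-\alpha\le3$. In particular $|1+\rho_tu|\ge\frac12$ for all high modes. Since $\rho_t\in[\frac14,2]$, this factor is also within a constant multiple of $|u|$, above and below.

The function $f_\alpha$ is concave on $[0,x_*]$, and
$$f_\alpha'(p)=(1+\alpha-p)(1+\alpha-3p)\le(1+\alpha-2p)^2.$$
Therefore
$$H_{t+1}\ge(1-o(1))\big[f_\alpha(p)+(H_t-p)(1+\alpha-2p)^2\big]\ge(1-o(1))f_\alpha(H_t). \tag{17}$$
As $f_\alpha(x)\ge\frac{16}9x$ on $[0,x_*]$, we get $H_{t+1}\ge\frac32H_t$.

**The low modes stay small.** We show by induction that $|E_t|\le\sqrt{\eta_*N}=o(1)$ for $t\le\min(\tau,T)$. Assume this before time $t$. Then $H_s\le x_*(2/3)^{t-1-s}$ for $s<t$, so
$$|\rho_s-1|\le\xi/8\quad\text{for all but the last }O(1)\text{ steps }s<t. \tag{18}$$
Apply (15) with $u=\eta_*\omega$ and $k=\rho_s\eta/\eta_*$, and note that $\psi(\eta_*\omega)=\psi(\omega)/N$. Up to time $t$, the weight of a low mode grows by a factor $O(e^{2(1-\sigma^2)\psi(\omega)})$. By (14), the low modes have total mass $O(\eta_*)$. By (1) and (2), $E_t=O(\eta_*N)$, which closes the induction.

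**The high modes arrive by time $T$.** If $\tau>T$, apply (16) and (18) to the modes at or beyond $\omega_1$:
$$H_T\ge c\,\eta_*\exp\Big(2\psi(\omega_1)\big[(1+\sigma)(1-\sigma/2)-1\big]\Big).$$
The bracket is positive, and $\psi(\omega_1)\ge N\log2$. So the right side tends to infinity, a contradiction. Hence $\tau\le T$, and $E_\tau=o(1)$.

**Varying the learning rate.** If $H_\tau=x_*$ for some $\eta$ in our interval, then (17) gives
$$\eta\lambda_{\tau+1}\ge\Gamma(\alpha)-o(1)>K,$$
which is excluded. So $H_\tau>x_*$ for every such $\eta$. Each $H_t$ is continuous in $\eta$, so $\tau$ is locally constant, and hence constant.

Compare the runs at $\eta_*$ and at $(1+\xi)\eta_*$. By (18), on all but $O(1)$ steps before $\tau$, the product $\eta\rho_s$ is larger in the second run by a factor at least $1+\xi/2$. On those steps, $|1+\eta\rho_s\omega|$ is larger by a factor at least $1+\xi/6$ for every high mode. On the remaining steps the two values are comparable. Thus
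$$K/2\ge c\,(1+\xi/6)^{2\tau}x_*,$$
which gives $\tau=O(1)$.

After $O(1)$ steps, the modes with $|u|\le4K$ still have total mass $O(\eta_*)$. So at time $\tau$, mass at least $x_*-o(1)$ lies on $|u|>4K$. Also $\rho_\tau\ge1-\frac18-o(1)\ge\frac12$. One more step gives
$$X_{\tau+1}\ge(x_*-o(1))(2K-1)^2>K/2 .$$
This contradiction proves the claim. ∎

### D.4 Proof of Corollary 4

For the upper bound, fix $\beta<\beta_K$. Consider an admissible ball with center $\theta_0$ and radius $\varrho$, and let $s=\min(\varrho/2,\ell(\theta_0))$. One of the points $\theta_0\pm se$ lies at distance at least $s$ from $\Pi$. By (4) at $\theta_0$, its residual has modulus at most
$$|z_0|\big(1+e^{-R^\beta}+\tfrac12\big)\le4|z_0|.$$
Applying (4) at this point gives $s\le2e^{-R^\beta}\ell(\theta_0)$. For large $R$, it follows that $\varrho\le4e^{-R^\beta}\ell(\theta_0)$.

For the lower bound, fix $\beta\in(\max(\beta_K,\beta_0),\beta_c)$. Then $1<\varphi^{-1}(\beta)<a_K$. By Theorem 2, there is $\eta_0$, independent of $P$, such that $[2/P,\eta_0]$ is a $(K,\delta)$-window for every initialization in (3). Take $P=\lceil2R/\eta_0\rceil$. The box in (3) contains the ball of radius $\frac12e^{-P^\beta}$ about $(e^{-k^\beta})_{k\le P}$, and $\ell\le\sqrt{3/P}$ at its center. Hence $\varrho_{K,\delta}(R)\ge e^{-O(R^\beta)}$. Letting $\beta$ decrease to $\max(\beta_K,\beta_0)$ completes the proof. ∎
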